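\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\N{\mathbb{N}}
\def\sP{\mathsf{P}}\def\sT{\mathsf{T}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Limit-Computable Equilibrium Learning\\ in (In)Computable Games,\\ On and Off the Path of Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who share a reflective oracle can learn an $\eps$-Nash equilibrium of any unknown computable game: Wyeth, Hutter, Leike and Taylor give limit-computable strategies that are $\eps$-best responses with probability tending to one. Their theorem covers countably many games, and only the path of play. We go past both restrictions with a single limit-computable strategy. Under geometric discounting, in \emph{every} game, the number of steps up to $T$ at which some player is not $\eps$-best responding is almost surely $O(\omega(T)K(T))$. Here $K(T)$ is the description length of the first $T$ steps of the game, and $\omega$ is any prescribed computable function increasing to infinity. The factor $\omega$ cannot be removed. For finite games with hidden states, private signals and arbitrary real transition probabilities the bound is $O(\omega(T)\log T)$. The number of such steps is finite in computable games and in publicly monitored uniform limits of computable games. In these two classes convergence also survives any bounded number of joint deviations, which under public monitoring gives subgame perfection in the limit. Convergence in probability on the path holds in both classes for every estimable discount.
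\end{abstract}

\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction}

We study players who are placed in one infinitely long game and are told neither its rules nor who else is playing. The classical route from learning to equilibrium \cite{KL93} requires a grain of truth: each prior must give positive weight to what is really going on. Reflective oracles \cite{FTC15} make this requirement satisfiable. Using them, Wyeth, Hutter, Leike and Taylor \cite[Thm.~5]{WHLT25}, extending \cite{LTF16}, obtain limit-computable strategies such that, in every computable game, each player is $\eps$-best responding at step $t$ with probability tending to one.

This theorem has two limitations. A prior can give positive weight to only countably many games, so the theorem says nothing about a repeated game in which one coin has an incomputable bias. Also, a best response along the path of play may rest on threats that nobody would want to carry out. We address both.

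\paragraph{Solution overview.}
In Section~\ref{sec:tables} we package a reflective oracle as a table of real numbers in which everything computable from the table appears as a row. In Section~\ref{sec:strategy} a player reads each row as advice on when and how to deviate, and minimizes regret against all rows. In any environment at all, no row stays profitable (Theorem~\ref{thm:rows}). One row advises deviating exactly when a given model predicts a gain, so gains can persist only where that model is wrong (Lemma~\ref{lem:forecast}). The model need not be true. An exploration rule driven by the same rows carries this conclusion off the path of play (Sections~\ref{sec:on} and~\ref{sec:off}). Taking a universal mixture as the model gives the following result for geometric discounting (Section~\ref{sec:all}):
\begin{quote}
\emph{One limit-computable strategy, used by all players, is in $\eps$-equilibrium in an arbitrary unknown game at all steps but a number proportional to the game's description length, up to an arbitrarily slowly growing factor.}
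\end{quote}

\paragraph{Contributions.}
Theorem~\ref{thm:main} contains \cite[Thm.~5]{WHLT25} and strengthens it in three ways. It proves convergence for an uncountable class of games, it proves convergence after joint deviations, and it bounds the number of non-equilibrium steps with no hypothesis on the game. The last two statements are for geometric discounting. Section~\ref{sec:impossible} proves a matching limitation for each of the three. As in \cite{WHLT25}, the players share their oracle, are not exactly Bayes-optimal, and best respond given their own histories.

\section{Mathematical Preliminaries}

\paragraph{Notation.}
We fix finite sets $\cA$ of actions and $\cE$ of percepts. Each percept carries an estimable reward in $[0,1]$. We write $\N=\{1,2,\dots\}$ and $v^+=\max\{v,0\}$. The total variation distance $\|P-P'\|$ takes values in $[0,1]$, and $[\![E]\!]$ is the indicator of $E$. In almost sure (a.s.) statements, the constant in $O(\cdot)$ may depend on the outcome and on all fixed parameters, but not on time.

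\begin{definition}[computability]
A real function is \emph{estimable} if an algorithm approximates it to any requested precision. It is \emph{limit-computable} if it is the pointwise limit of a computable sequence of rational functions. A set is \emph{low} if its halting problem is computable from the ordinary halting problem $\emptyset'$. We abbreviate computably enumerable as c.e.
\end{definition}

A function that is estimable relative to $\emptyset'$, in particular relative to a low set, is limit-computable.\footnote{Let the rational $g(x,j)$ be $\emptyset'$-computable and within $2^{-j}$ of $f(x)$. By the limit lemma it is the eventual value of a computable sequence $g_s(x,j)$. At stage $s$ output $g_s(x,J)$ for the largest $J\le s$ such that the closed intervals $g_s(x,j)\pm2^{-j}$, $j\le J$, have a common point. For each $j$, the output is eventually within $3\cdot2^{-j}$ of $f(x)$.}

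\paragraph{Discounting and rounds.}
We fix a summable discount $\gamma_t\ge0$ such that $\Gamma_t=\sum_{s\ge t}\gamma_s$ is estimable. We assume $\Gamma_t>0$, since otherwise nothing is at stake after finitely many steps. Time is cut into \emph{rounds} by a computable sequence $1=t_1<t_2<\cdots$ with
\begin{equation}\label{eq:rounds}
\Gamma_{t_{k+1}}\le\lambda\Gamma_{t_k},\qquad \Gamma_t\ge\tfrac14\Gamma_{t_k}\quad(t_k\le t<t_{k+1})
\end{equation}
for a constant $\lambda<1$. For a geometric discount $\gamma_t=\gamma^t$ we take $t_k=k$ and $\lambda=\gamma$. Otherwise we take $\lambda=\frac12$ and scan $t=t_k+1,t_k+2,\dots$. For each $t$ we refine our estimates until they confirm either $\Gamma_t<\frac12\Gamma_{t_k}$, and then we set $t_{k+1}=t$, or $\Gamma_t>\frac14\Gamma_{t_k}$, and then we go on.

We will use the following standard form of the conditional Borel--Cantelli lemma.

\begin{lemma}[likely events happen]\label{lem:bc}
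Let $(\cF_k)$ be a filtration, $m\ge1$, and $E_k\in\cF_{k+m}$. Then a.s.
\[
\sum_{k\le K}\PP(E_k\mid\cF_k)\le2\sum_{k\le K}[\![E_k]\!]+O(1).
\]
\end{lemma}
\begin{proof}
By splitting $k$ into residue classes we may assume $m=1$. We have $\E[\exp(-[\![E_k]\!])\mid\cF_k]\le\exp(-\frac12\PP(E_k\mid\cF_k))$. So $\exp\sum_{k\le K}(\frac12\PP(E_k\mid\cF_k)-[\![E_k]\!])$ is a nonnegative supermartingale, and is a.s.\ bounded.
\end{proof}

\section{The Equilibrium Learning Problem}

\paragraph{Problem statement.}
An $n$-player \emph{game} is a map $\sigma:(\cA^n\times\cE^n)^*\times\cA^n\to\Delta(\cE^n)$, where $\Delta$ denotes the probability simplex. It is \emph{computable} if it is estimable. An \emph{environment} is a one-player game. For a joint history $h=a_1e_1\dots a_te_t$ put $|h|=t$ and $\sigma(h)=\prod_{s\le t}\sigma(e_s\mid h_{<s}a_s)$. Player $i$ sees only her own actions and percepts $h^i$. If $\sigma(h)>0$ we call $h$ and $h^i$ \emph{possible}.

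A \emph{strategy} is a map $(\cA\times\cE)^*\to\Delta\cA$. Suppose all players use a strategy $\pi$ that always gives every action positive probability, and let $\sigma^\pi$ be the law of play. Player $i$ then faces the \emph{subjective environment} $\sigma_i(e^i\mid h^ia^i)=\sigma^\pi(e^i\mid h^ia^i)$. It is defined at every possible $h^i$, and her own action probabilities cancel from it. In an environment $\mu$ put
\[
V^\pi_\mu(h_{<t})=\frac1{\Gamma_t}\,\E^\pi_\mu\Big[\sum_{s\ge t}\gamma_sr_s\Bigm|h_{<t}\Big],\qquad V^*_\mu=\sup_{\pi'}V_\mu^{\pi'},\qquad \gap=V^*_\mu-V^\pi_\mu .
\]
The supremum is over all strategies, computable or not. We write $\gap_i$ when $\mu=\sigma_i$. Player $i$ is \emph{$\eps$-best responding} at $h$ if $\gap_i(h^i)<\eps$.

\begin{definition}[defect at depth $m$]
For a possible joint history $h$ let
\[
D_0(h)=\max_i\gap_i(h^i),\qquad D_{m+1}(h)=\max_{a\in\cA^n}\sum_{e}\sigma(e\mid ha)\,D_m(hae).
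\]
Step $t$ is \emph{$\eps$-bad} if $D_0(h_{<t})\ge\eps$.
\end{definition}

The conclusion of \cite[Thm.~5]{WHLT25} is that $D_0(h_{<t})\to0$ in probability. The quantity $D_m$ is the expected defect after an adversary has dictated everybody's next $m$ actions.

\paragraph{Incomputable games.}
We use two measures of how far a game is from being computable. Call $\sigma$ \emph{public} if there is a set $Y\subseteq\cA^n\times\cE^n$ such that $\sigma(e\mid ha)>0$ implies $(a,e)\in Y$, and each projection $(a,e)\mapsto(a^i,e^i)$ is injective on $Y$. In a public game every player can recover the joint history from her own.

\begin{definition}[nearly computable game]
Let
\[
\dist(\sigma,\tau)=\limsup_{k\to\infty}\sum_{t_k\le t<t_{k+1}}\ \max_{h_{<t},\,a}\|\sigma(\cdot\mid h_{<t}a)-\tau(\cdot\mid h_{<t}a)\|.
\]
A game $\sigma$ is \emph{nearly computable} if it is public and the infimum of $\dist(\sigma,\tau)$ over computable games $\tau$ is zero.
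\end{definition}

\begin{definition}[description length]
Fix a universal machine with binary programs. For any game $\sigma$, let $K_\sigma(T)$ be the least $K\in\N$ such that some program of length at most $K$ estimates a game $\tau$ with $\sigma(h)\le2^K\tau(h)$ whenever $|h|\le T$.
\end{definition}

This is a two-part code length in the style of \cite{BC91}. It is bounded if $\sigma$ is computable, and it is always $O(T)$.

\paragraph{Examples.}
Under geometric discounting every public uniform limit of computable games is nearly computable. This includes every finite stochastic game with real transition probabilities in which states, actions and rewards are announced. If the states are hidden and the signals private, we will see that $K_\sigma(T)=O(\log T)$. Both classes are uncountable, and neither involves any ergodicity or genericity assumption.

\paragraph{History of the problem.}
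Since \cite{LTF16}, the mode of convergence has been improved. Cohen, Catt and Hutter \cite{CCH19} give a single agent that is almost surely asymptotically optimal in a countable class, for discounts with bounded horizon. Kim and Lee \cite[Thm.~D.1]{KL26} prove almost sure convergence of model-free agents to $\eps$-Nash equilibrium for a fixed $\eps$, assuming a grain of truth. Meulemans et al.\ \cite{MN25} construct grains of truth for embedded agents. We therefore do not regard the almost sure mode in computable games as the new part of our result.

Results without a grain of truth are known in more special settings. In repeated games with observed actions, hypothesis testers are near subgame-perfect equilibrium most of the time \cite{FY03}, and suitable smooth Bayesians reach $\eps$-Nash equilibrium \cite{Nog15}. In finite stochastic games, no-regret learners reach a coarse correlated notion of equilibrium \cite{DL26}. Optimality one step off the path is studied in \cite{FL06}. For passive prediction, Lehrer and Smorodinsky \cite{LS96} show that a subexponential likelihood ratio gives merging at most times, and Kusum \cite{Kus26} shows that a reflective predictor learns computable patterns in incomputable sequences.

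Our main result is the following.

\begin{theorem}[limit-computable equilibrium learning in arbitrary games]\label{thm:main}
Let $\omega:\N\to\N$ be computable, nondecreasing and unbounded. There is a limit-computable strategy $\pi$, estimable relative to a low set, such that the following hold for every $n$ and every $n$-player game $\sigma$ when all players use $\pi$.
\begin{enumerate}
\item[(i)] If $\sigma$ is computable or nearly computable, then $D_0(h_{<t})\to0$ in probability, and $D_0(h_{<t_k})\to0$ almost surely.
\end{enumerate}
If the discount is geometric, so that $t_k=k$, then in addition:
\begin{enumerate}
\item[(ii)] For every $m$, $D_m(h_{<t})\to0$. The convergence is in probability if $\sigma$ is computable, and almost sure if $\sigma$ is nearly computable.
\item[(iii)] With no assumption on $\sigma$, almost surely, for every $\eps>0$ the number of $\eps$-bad steps up to $T$ is $O(\omega(T)K_\sigma(T))$.
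\end{enumerate}
\end{theorem}

\section{Reflective Tables}\label{sec:tables}

This section restates the existence \cite{FTC15} and limit-computability \cite{LTF16} of reflective oracles in a form suited to real-valued computation. A \emph{table} is a point of the compact space $Z=[0,1]^{\N\times\{0,1\}^*}$. Its \emph{row} $\rho$ is $z(\rho,\cdot)$, and finite objects are coded as strings.

\begin{definition}[table-estimable]
Let $X$ be a c.e.\ set of strings. A function $f:Z\times X\to\mathbb R$ is \emph{table-estimable} if an algorithm approximates $f(z,x)$ to any requested precision, for all $z\in Z$ and $x\in X$. The algorithm may ask for arbitrarily short open rational intervals containing entries of $z$, and must work for all correct answers.
\end{definition}

These functions are closed under arithmetic with nonzero denominators, finite maxima, and limits with a computable error bound. We will also use the following fact. If $f$ has values in $[0,1]$ and $w\ge0$ is table-estimable and vanishes outside $X$, then $wf$, extended by zero, is table-estimable. Indeed, one can wait until either $x$ appears in $X$ or $w$ is seen to be small.

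\begin{lemma}[a low reflective table]\label{lem:table}
There is a table $z^*$, estimable relative to a low set, such that every table-estimable $f:Z\times X\to[0,1]$ has a row $\rho$ with
\[
z^*(\rho,x)=f(z^*,x)\qquad\text{for all }x\in X.
\]
A total computable function gives $\rho$ from the algorithms for $f$ and $X$.
\end{lemma}
\begin{proof}
A \emph{box} is a nonempty subset of $Z$ obtained by restricting finitely many entries to open rational intervals. Consider triples $(x,B,J)$, where $B$ is a box and $J\subseteq[0,1]$ is a nonempty closed rational interval. Two triples \emph{conflict} if they have the same $x$, intersecting boxes and disjoint intervals. This is decidable. Let $W_\rho$ be the $\rho$-th c.e.\ set of triples, with its enumeration stopped just before the first conflict. Put
\[
F_{\rho,x}(z)=[0,1]\cap\bigcap\{J:(x,B,J)\in W_\rho,\ z\in B\}.
\]
Pairwise intersecting compact intervals have a common point, so this is a nonempty compact interval. The map $F=\prod_{\rho,x}F_{\rho,x}$ has a closed graph, because the complement of the graph is the union of the open sets $\{(z,z'):z\in B,\ z'(\rho,x)\notin J\}$ over all $\rho$ and $(x,B,J)\in W_\rho$.

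By Fan's theorem \cite{Fan52}, a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values, has a fixed point. So $z\in F(z)$ for some $z$. The tables that are not fixed points form a c.e.\ union of boxes. Hence the binary expansions of the fixed points form a nonempty $\Pi^0_1$ subset of $\{0,1\}^\N$. Every such set has a low member \cite{JS72}. Let $z^*$ be the corresponding table.

Given $f$, run its algorithm on every $x\in X$, every precision and every sequence of answers. Each halting run with consistent answers gives a triple $(x,B,J)$ with $f(z,x)\in J$ for all $z\in B$. These triples never conflict, so they form some $W_\rho$, and $\rho$ is found effectively. Then $F_{\rho,x}(z)=\{f(z,x)\}$ for all $z\in Z$ and $x\in X$.
\end{proof}

\section{A Strategy Without Profitable Rows}\label{sec:strategy}

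This section concerns one player, so we drop the superscript $i$. We use regret matching \cite{HM00} against countably many history-dependent deviations, as in Lehrer's wide range theorem \cite{Leh03}, with the importance weights of \cite{ACFS02}. Unlike in those settings, actions change the future, and the payoff of a deviation is never fully observed.

\paragraph{Plans.}
A \emph{plan} for round $k$ maps percept strings of length less than $t_{k+1}-t_k$ to actions. Under geometric discounting a plan is just an action. Let $\cB_k$ be the finite set of plans and $u_k$ the uniform distribution on it. Write $H_k=h_{<t_k}$, and let $y_k$ be the record of round $k$, so that $H_{k+1}=H_ky_k$. For a vector $v\ge0$ on $\cB_k$, let $|v|$ be its total mass. For a full or partial record $y$, let $v[y]$ be the mass of the plans that prescribe each action in $y$ in response to the percepts before it.

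The return from round $l$, and the part of it seen before round $k$, are
\[
G_l=\frac1{\Gamma_{t_l}}\sum_{t\ge t_l}\gamma_tr_t,\qquad G_{lk}=\frac1{\Gamma_{t_l}}\sum_{t_l\le t<t_k}\gamma_tr_t .
\]
They lie in $[0,1]$, and $0\le G_l-G_{lk}\le\lambda^{k-l}$ by \eqref{eq:rounds}.

\paragraph{The algorithm.}
Let $z$ be any table and $\eta_k=1/(1+\ln\omega(k))$. In round $k$, row $\rho$ \emph{proposes} the vector $c_{\rho k}=v/\max\{1,|v|\}$, where $v(b)=z(\rho,\langle H_k,b\rangle)$. Its activity so far is $N_{\rho k}=1+\sum_{l\le k}|c_{\rho l}|$. Define recursively
\begin{align}
x_k&=\frac{\eta_k}4u_k+\sum_{\rho,M\in\N}2^{-\rho-M-2}\Big(1+\sum_{l\le k}|c_{\rho l}|^M\Big)^{-1/M}c_{\rho k},\label{eq:x}\\
w_{\rho k}&=4^{-\rho}N_{\rho k}^{-3/2}\hat S_{\rho k}^+,\qquad\text{where }\hat S_{\rho k}=\sum_{l<k}L_{\rho l}G_{lk},\notag\\
q_k&=\frac{2^{-k}u_k+\sum_\rho w_{\rho k}c_{\rho k}}{2^{-k}+\sum_\rho w_{\rho k}|c_{\rho k}|},\qquad p_k=(1-|x_k|)q_k+x_k,\label{eq:q}\\
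L_{\rho k}&=\frac{c_{\rho k}[y_k]-|c_{\rho k}|\,q_k[y_k]}{p_k[y_k]}.\notag
\end{align}
The strategy $\pi^z$ follows a plan drawn from $p_k$ in round $k$. Formally, $\pi^z(a\mid H_ky)=p_k[ya]/p_k[y]$. The strategy of Theorem~\ref{thm:main} is $\pi=\pi^{z^*}$.

\paragraph{Algorithm idea.}
The number $\hat S_{\rho k}$ estimates what the advice of row $\rho$ would have gained so far, and $q_k$ follows rows that seem to gain. The vector $x_k$ is exploration. Each row is explored at a rate set by its own activity, so a row that speaks very rarely is still tested. The exponents $M$ will let several players explore at the same time in Section~\ref{sec:off}.

\begin{lemma}[basic properties]\label{lem:basic}
The strategy $\pi^z$ is table-estimable and gives every action positive probability. Along every infinite history $|x_k|\to0$, and
\begin{equation}\label{eq:floor}
p_k\ge\tfrac12q_k,\qquad p_k\ge2^{-\rho-6}N_{\rho k}^{-1/4}c_{\rho k},\qquad |L_{\rho k}|\le2^{\rho+6}N_{\rho k}^{1/4}.
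\end{equation}
In particular $\pi$ is estimable relative to a low set, and so is limit-computable.
\end{lemma}
\begin{proof}
We have $|x_k|\le\frac12$, which gives the first bound. The term $M=4$ of \eqref{eq:x} gives the second, and together they give the third. Hence $w_{\rho k}\le k2^{6-\rho}$, so all series have computable tail bounds. All denominators are positive, since $p_k\ge\eta_ku_k/4$.

Fix $\rho$ and $M$. Either $\sum_l|c_{\rho l}|^M$ diverges or $|c_{\rho k}|\to0$. In both cases the $(\rho,M)$ term of \eqref{eq:x} tends to zero. As $\eta_k\to0$, dominated convergence gives $|x_k|\to0$.
\end{proof}

Now let $\pi$ act in an arbitrary environment $\mu$, and let $\cF_k$ be generated by $H_k$. Let $Q(H_k,b)$ be the value of playing plan $b$ in round $k$ and $\pi$ afterwards. Define the \emph{advantage} $A(H_k,b)=Q(H_k,b)-V^\pi_\mu(H_k)$, and $\adv(H_k)=\max_bA(H_k,b)\in[0,1]$.

\begin{theorem}[no row is profitable]\label{thm:rows}
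In every environment, almost surely, for every row $\rho$ and every $\delta>0$,
\[
\sup_K\sum_{k\le K}\sum_{b\in\cB_k}c_{\rho k}(b)\big(A(H_k,b)-\delta\big)<\infty .
\]
\end{theorem}
\begin{proof}
We omit the index $\rho$ when it is fixed. Given $H_k$, the record $y$ has probability $p_k[y]\mu(y)$, where $\mu(y)$ is the product of the percept probabilities along $y$. So for every $\cF_k$-measurable $v\ge0$,
\begin{equation}\label{eq:iw}
\E\Big[\frac{v[y_k]}{p_k[y_k]}\Bigm|\cF_k\Big]=|v|,\qquad
\E\Big[\frac{v[y_k]}{p_k[y_k]}G_k\Bigm|\cF_k\Big]=\sum_bv(b)Q(H_k,b)=:Q_k(v).
\end{equation}

\emph{Step 1: variance.} Put $\Lambda_\rho=\sum_kN_k^{-3/2}L_k^2$. By \eqref{eq:iw}, $\E[|L_k|\mid\cF_k]\le2|c_k|$. Using \eqref{eq:floor} and $|c_k|=N_k-N_{k-1}$, with $N_0=1$, we get
\begin{equation}\label{eq:var}
\E\Lambda_\rho\le2^{\rho+7}\,\E\sum_k|c_k|N_k^{-5/4}\le2^{\rho+7}\int_1^\infty s^{-5/4}\,ds=2^{\rho+9}.
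\end{equation}
Therefore $\sum_\rho4^{-\rho}\Lambda_\rho<\infty$ a.s.

\emph{Step 2: estimated gains.} Put $S_k=\sum_{l\le k}L_lG_l$ and $\Phi_k=N_k^{-3/2}(S_k^+)^2$, so $\Phi_0=0$. We have $|S_{k-1}^+-\hat S_k^+|\le\sum_{l<k}\lambda^{k-l}|L_l|$. Since $((a+b)^+)^2\le(a^++b)^2$ and $N_k\ge N_{k-1}$,
\begin{align*}
\Phi_k-\Phi_{k-1}&\le N_k^{-3/2}\big(2S_{k-1}^+L_kG_k+L_k^2\big)\\
&\le N_k^{-3/2}\Big(2\hat S_k^+L_kG_k+L_k^2+\sum_{l<k}\lambda^{k-l}(L_l^2+L_k^2)\Big).
\end{align*}
Summing over $k$ and using $N_k\ge N_l$ gives
\[
4^{-\rho}\Phi_{\rho K}\le2\sum_{k\le K}w_{\rho k}L_{\rho k}G_k+\frac2{1-\lambda}4^{-\rho}\Lambda_\rho .
\]
By \eqref{eq:q}, $\sum_\rho w_{\rho k}(c_{\rho k}-|c_{\rho k}|q_k)=2^{-k}(q_k-u_k)$. Hence
\[
\sum_\rho w_{\rho k}L_{\rho k}\le2^{-k}q_k[y_k]/p_k[y_k]\le2^{1-k}.
\]
The factor $G_k\in[0,1]$ does not depend on $\rho$, so
\[
\sum_\rho4^{-\rho}\Phi_{\rho K}\le4+\frac2{1-\lambda}\sum_\rho4^{-\rho}\Lambda_\rho .
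\]
By Step 1, a.s.\ every row satisfies $S_K\le O(N_K^{3/4})$.

\emph{Step 3: true gains.} Put $g_k=\E[L_kG_k\mid\cF_k]$ and $U_k=N_k^{-3/4}L_kG_k$. Then
\[
U_k-N_k^{-3/4}g_k=\sum_{d\ge0}X_{kd},\qquad X_{kd}=\E[U_k\mid\cF_{k+d+1}]-\E[U_k\mid\cF_{k+d}].
\]
For $d\ge1$, both $L_k$ and $G_{k,k+d}$ are $\cF_{k+d}$-measurable, so $|X_{kd}|\le\lambda^dN_k^{-3/4}|L_k|$. Also $\E X_{k0}^2\le\E U_k^2$. Thus $\sum_k\E X_{kd}^2\le\lambda^{2d}\E\Lambda_\rho$ for every $d\ge0$. For fixed $d$ the $X_{kd}$ are martingale differences in $k$, and Doob's inequality gives
\[
\E\sup_K\Big|\sum_{k\le K}X_{kd}\Big|\le2\lambda^d(\E\Lambda_\rho)^{1/2}.
\]
By \eqref{eq:var} this is summable in $d$. So the partial sums of $N_k^{-3/4}(L_kG_k-g_k)$ are a.s.\ bounded. As $N_k$ is nondecreasing, summation by parts gives $|S_K-\sum_{k\le K}g_k|=O(N_K^{3/4})$. With Step 2 we obtain $\sum_{k\le K}g_k\le O(N_K^{3/4})$.

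\emph{Step 4: exploration.} By \eqref{eq:iw}, $g_k=Q_k(c_k)-|c_k|Q_k(q_k)$. The value $V^\pi_\mu(H_k)=Q_k(p_k)$ differs from $Q_k(q_k)$ by at most $|x_k|$. Since $|x_k|\to0$, the sum in the theorem is at most
\[
\sum_{k\le K}\big(g_k+|c_k|(|x_k|-\delta)\big)\le O(N_K^{3/4})-\tfrac\delta2N_K .
\]
The right side is bounded above.
\end{proof}

\section{Convergence on the Path of Play}\label{sec:on}

We now use the self-reference of $z^*$. The idea of a test that is active only when the learner errs comes from the theory of calibration \cite{KLS99}. Continuous tests of this kind are combined with fixed points in \cite{KF04,GBC16}; see also \cite{ODC23} for decision problems.

\paragraph{Rows from forecasts.}
For rational $\delta\in(0,1)$ let $\phi_\delta(s)=\min\{1,(s/\delta-3)^+\}$. Let $F(h,b)$ be any function of a history and a plan, and let $\hat F$ be table-estimable on a domain containing all possible arguments. We evaluate $\hat F$ at $z^*$, and call round $k$ \emph{accurate} if $\max_b|\hat F(H_k,b)-F(H_k,b)|\le\delta$. By Lemma~\ref{lem:table}, $\phi_\delta\circ\hat F$ is a row. In accurate rounds its proposals satisfy
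\begin{equation}\label{eq:row}
c_k(b)>0\ \Rightarrow\ F(H_k,b)>2\delta,\qquad\qquad\max_bF(H_k,b)\ge5\delta\ \Rightarrow\ |c_k|=1 .
\end{equation}

\begin{lemma}[advantages require forecast errors]\label{lem:forecast}
In any environment, let $\hat A$ be a table-estimable forecast of $A$, and let $I_K$ be the number of inaccurate rounds up to $K$. Then a.s.
\[
\#\{k\le K:\adv(H_k)\ge5\delta\}=O(1+I_K).
\]
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:rows} to the row $\phi_\delta\circ\hat A$. An inaccurate round contributes at least $-2$ to the sum. By \eqref{eq:row}, an accurate round contributes at least $0$, and at least $\delta$ if $\adv(H_k)\ge5\delta$.
\end{proof}

A small advantage on the path does not yet make $\pi$ a best response, because a deviation may last several rounds. For a function $f$ of histories, let $\sP f(H_k,b)$ be the expectation of $f(H_{k+1})$ when plan $b$ is played from $H_k$, and let $\sT f=\max_b\sP f(\cdot,b)$. The Bellman equation and \eqref{eq:rounds} give $\gap\le\adv+\lambda\sT\gap$. The operator $\sT$ is monotone and sublinear, so
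\begin{equation}\label{eq:unroll}
\gap\le\sum_{d=0}^{m-1}\sT^d\adv+\lambda^m\qquad\text{for every }m.
\end{equation}

Call a function $F$ \emph{tracked} if for every $\delta>0$ some table-estimable $\hat F$, evaluated at $z^*$, is within $\delta$ of $F$ at all sufficiently long possible histories, uniformly in the plan if there is one.

\begin{lemma}[one more round of deviation]\label{lem:visit}
Let $f$ take values in $[0,1]$. If $f(H_k)\to0$ a.s.\ and $\sP f$ is tracked, then $\sT f(H_k)\to0$ a.s.
\end{lemma}
\begin{proof}
Fix $\delta$ and take a row satisfying \eqref{eq:row} for $F=\sP f$ in all late rounds. Under a plan with $F>2\delta$, the event $f(H_{k+1})>\delta$ has probability at least $\delta$. So by \eqref{eq:floor}, for large $k$,
\[
\PP\big(f(H_{k+1})>\delta\mid\cF_k\big)\ge\delta\,2^{-\rho-6}N_k^{-1/4}|c_k|.
\]
Almost surely only finitely many of these events occur. By Lemma~\ref{lem:bc}, $\sum_kN_k^{-1/4}|c_k|<\infty$. This sum is at least $(N_K-1)N_K^{-1/4}$ for every $K$. So $N_K$ is bounded and $|c_k|\to0$. By \eqref{eq:row}, $\sT f(H_k)<5\delta$ eventually.
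\end{proof}

\begin{lemma}[values are tracked]\label{lem:tracked}
Let all players use $\pi^z$ in $\sigma$, and let $\mu=\sigma_i$. Consider the functions $A$ and $\sP\sT^d\adv$ for $d\ge0$, and, for geometric discounts, $D_m$.
\begin{enumerate}
\item[(a)] If $\sigma$ is computable, they are table-estimable on the possible histories, and $t\mapsto\E D_m(h_{<t})$ is table-estimable.
\item[(b)] If $\sigma$ is nearly computable, then for $z=z^*$ they are tracked.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The possible histories form a c.e.\ set that does not depend on $z$. On it, $\sigma_i$ is a ratio of table-estimable finite sums with positive denominator. Truncating rewards at step $T$ changes a value at step $t$ by at most $\Gamma_T/\Gamma_t$. The truncated versions of all the listed functions arise from finitely many differences, maxima and averages, in which impossible histories have weight zero. The closure properties of Section~\ref{sec:tables} apply.

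(b) Take a computable $\tau$ with $\dist(\sigma,\tau)<\delta$. For each $a$, move the mass that $\tau$ puts outside $Y$ to a fixed $e$ with $(a,e)\in Y$. This does not increase the distance, so we may assume that $\tau$ is public with the same $Y$. Identify private histories with elements of $Y^*$. Then $\sigma_i$ draws the other players' actions from $\pi$ and the percepts from $\sigma$. The same description defines $\sigma_i$ and $\tau_i$ on all of $Y^*$, and the listed functions for $\tau$ are table-estimable there.

Start at a late round and couple the two games, with player $i$ using the same arbitrary strategy in both. The first disagreement occurs $d$ rounds later with probability at most $\delta$, and then changes the return by at most $\lambda^d$. So all values differ by at most $\delta/(1-\lambda)$. Hence $A$, $\adv$ and $D_0$ differ by at most $2\delta/(1-\lambda)$. Each application of $\sP$, of $\sT$, or of the recursion for $D_m$ adds at most $\delta$. Since $\delta$ was arbitrary, the claim follows.
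\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a player $i$ and let $\mu=\sigma_i$. Lemmas~\ref{lem:forecast} and~\ref{lem:tracked} give $\adv(H_k)\to0$ a.s. By Lemma~\ref{lem:visit} and induction, $\sT^d\adv(H_k)\to0$ a.s.\ for every $d$. Now \eqref{eq:unroll} gives $\gap(H_k)\to0$ a.s.

By the Bellman equations for $V^*_\mu$ and $V^\pi_\mu$, the process $\Gamma_t\gap(h^i_{<t})$ is a supermartingale. For $t_k\le t<t_{k+1}$, \eqref{eq:rounds} therefore gives $\E\gap(h^i_{<t})\le4\,\E\gap(H_k)$, which tends to zero by bounded convergence.
\end{proof}

\section{Convergence off the Path of Play}\label{sec:off}

From now on the discount is geometric. To learn what to do after a joint deviation, the players must sometimes deviate together. They may be unable to communicate, so we let the table tell them when to try.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $m\ge1$ and a rational $\delta\in(0,1)$. Put $X_t=D_m(h_{<t})$ and $M=nm$. Define
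\[
s_t=\phi_\delta(\E X_t)\ \text{ in the computable case},\qquad s_t=\phi_\delta(\hat D_m(h_{<t}))\ \text{ in the nearly computable case},
\]
where $\hat D_m$ tracks $D_m$ within $\delta$. In both cases, by Lemma~\ref{lem:tracked}, $s_t$ is a table-estimable function of each player's own history before step $t$. So for each player and each $0\le d<m$ there is a row that proposes nothing in the first $d$ steps, and gives each action weight $s_t/|\cA|$ at step $t+d$. Put
\[
\alpha_t=\frac{s_t^M}{1+\sum_{l\le t}s_l^M}.
\]
By the terms of \eqref{eq:x} for these rows and the exponent $M$, each player gives each action probability at least $\kappa\alpha_t^{1/M}$ at each of the steps $t,\dots,t+m-1$. Here $\kappa>0$ is a constant, and the bound holds whatever happens during those steps.

The maxima defining $D_m(h_{<t})$ are attained by a deterministic rule for choosing $m$ joint actions. Under that rule, $D_0(h_{<t+m})>\delta$ with probability at least $(X_t-\delta)^+$. The rule prescribes $M$ individual actions along each continuation. Hence, under actual play,
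\[
\PP\big(D_0(h_{<t+m})>\delta\mid h_{<t}\big)\ge\kappa^M\alpha_t(X_t-\delta)^+ .
\]
By part (i) and Lemma~\ref{lem:bc},
\begin{equation}\label{eq:finite}
\sum_t\alpha_t(X_t-\delta)^+<\infty\qquad\text{a.s.}
\end{equation}

We claim that $\sum_t\alpha_t<\infty$ a.s. In the nearly computable case, $\alpha_t>0$ implies $X_t>2\delta$ for large $t$, so this follows from \eqref{eq:finite}. In the computable case $\alpha_t$ is deterministic. Choose an event $\Omega_0$ of probability at least $1-\delta$ on which the sum \eqref{eq:finite} is at most a constant $C$. If $\alpha_t>0$ then $\E X_t>3\delta$, and so $\E\big[[\![\Omega_0]\!](X_t-\delta)^+\big]\ge\E X_t-2\delta>\delta$. Taking expectations gives $\delta\sum_t\alpha_t\le C$.

If $\sum_ts_t^M$ diverged, then $\sum_t\alpha_t$ would diverge by the Abel--Dini theorem. Hence $s_t\to0$. So eventually $\E X_t<4\delta$ in the computable case, and a.s.\ eventually $X_t<5\delta$ in the nearly computable case.
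\end{proof}

\begin{corollary}[subgame-perfect limits]
Consider a finite stochastic game with real transition probabilities in which states, actions and rewards are announced. At each step record the current state and the players' continuation strategies. Almost surely, every pointwise limit point of this sequence consists of a state and an exact subgame-perfect equilibrium of the game started there.
\end{corollary}
\begin{proof}
The game is nearly computable. Let $\theta$ be the least positive value of $\sigma(e\mid ha)$. Every possible continuation $h'$ of length $m$ satisfies $D_0(h_{<t}h')\le\theta^{-m}D_m(h_{<t})$, which a.s.\ tends to zero for all $m$. Because of discounting, values and optimal values are continuous in the strategy profile under pointwise convergence. So in a limit profile every player has gap zero after every possible history.
\end{proof}

\section{Arbitrary Games}\label{sec:all}

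We now drop all assumptions on $\sigma$, and use a mixture of computable games as the forecast in Lemma~\ref{lem:forecast}. The mixture appears only in the analysis. Put $\kappa_t=\eta_t/(4|\cA|)$, a lower bound on every action probability of $\pi$ up to step $t$.

\begin{lemma}[a universal forecast]\label{lem:mixture}
For each $n$ and $i$ there is a table-estimable $\hat A$ with the following property. In every $n$-player game $\sigma$ and for every $\delta$, the number of steps up to $T$ at which $\hat A$ is inaccurate for player $i$ is a.s.\ $O(\eta_T^{-2}K_\sigma(T))$.
\end{lemma}
\begin{proof}
Regard each binary program $P$ as an algorithm for a function of $(h,a,e)$ that ignores the table, and let $\rho(P)$ be the row assigned to it by Lemma~\ref{lem:table}. For each $(h,a)$, divide the entries $z(\rho(P),\langle h,a,e\rangle)$ by the larger of $1$ and their sum over $e$, and spread any missing mass uniformly. This defines a game $\tau_P$, table-estimable uniformly in $P$. If $P$ estimates a game, then $\tau_P$ equals that game at $z=z^*$. The mixture
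\[
\xi(h)=\tfrac12|\cE|^{-n|h|}+\sum_P2^{-2|P|-2}\tau_P(h)
\]
defines a table-estimable game in which every history is possible. At $z^*$ it satisfies $\xi(h)\ge2^{-3K_\sigma(T)-2}\sigma(h)$ for $|h|\le T$. Let $\hat A$ be the advantage in $\nu=\xi_i$. It is table-estimable by the argument of Lemma~\ref{lem:tracked}(a).

Let $\mu=\sigma_i$, and write $h$ for player $i$'s history from now on. Multiply the last inequality by the action probabilities and sum over the other players' histories. This gives
\begin{equation}\label{eq:dom}
\nu^\pi(h)\ge2^{-3K_\sigma(T)-2}\mu^\pi(h)\qquad(|h|\le T).
\end{equation}
Choose $m$ with $2\gamma^m\le\delta/2$. Let $\theta_t$ be the total variation distance between the laws of the next $m$ steps after $h_{<t}$ under $\mu^\pi$ and $\nu^\pi$. Let
\[
\beta_t=\sum_{|y|=m}\sqrt{\mu^\pi(y\mid h_{<t})\,\nu^\pi(y\mid h_{<t})}\ >0 .
\]
By Cauchy--Schwarz, $\theta_t^2\le1-\beta_t^2\le-2\ln\beta_t$. Along each residue class of $t$ modulo $m$, the process
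\[
\sqrt{\nu^\pi(h_{<t})/\mu^\pi(h_{<t})}\prod_{s<t,\ s\equiv t}\beta_s^{-1}
\]
is a nonnegative martingale under $\mu^\pi$, hence a.s.\ bounded. Taking logarithms, using \eqref{eq:dom} and adding the $m$ classes gives $\sum_{t\le T}\theta_t^2=O(K_\sigma(T))$ a.s.

The first action has the same law under $\mu^\pi$ and $\nu^\pi$. So conditioning on it increases the distance by a factor of at most $1/\kappa_t$, and the two values of $Q$ differ by at most $\gamma^m+\theta_t/\kappa_t$. Hence $|\hat A-A|\le\delta/2+2\theta_t/\kappa_t$. An inaccurate step $t\le T$ thus has $\theta_t>\delta\kappa_T/4$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix a player. Call a $[0,1]$-valued function $f$ of her history \emph{rare} if there is a constant $C$ such that a.s., for every $\delta>0$,
\[
\#\{t\le T:f(h_{<t})\ge\delta\}=O(\eta_T^{-C}K_\sigma(T)).
\]
By Lemmas~\ref{lem:forecast} and~\ref{lem:mixture}, $\adv$ is rare.

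If $f$ is rare, so is $\sT f$. Indeed, if $t\le T$ and $\sT f(h_{<t})\ge2\delta$, then some action leads to $f(h_{<t+1})\ge\delta$ with probability at least $\delta$, and $\pi$ takes that action with probability at least $\kappa_T$. Lemma~\ref{lem:bc} gives
\[
\delta\kappa_T\,\#\{t\le T:\sT f(h_{<t})\ge2\delta\}\le2\,\#\{t\le T:f(h_{<t})\ge\delta\}+O(1).
\]

Given $\eps$, choose $m$ with $\gamma^m\le\eps/2$. By \eqref{eq:unroll}, $\gap\ge\eps$ implies $\sT^d\adv\ge\eps/(2m)$ for some $d<m$. So the number of such steps up to $T$ is $O(\eta_T^{-C}K_\sigma(T))$ for some $C$. Finally $\eta_T^{-C}=(1+\ln\omega(T))^C=O(\omega(T))$. Summing over the players and letting $\eps$ range over the rationals completes the proof.
\end{proof}

A \emph{finite partially observable stochastic game} has a finite set of hidden states, an initial distribution, and a kernel that draws the next state and the percept vector from the current state and the joint action. All its probabilities may be arbitrary reals. The players need not know the number of states, and the game is never reset.

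\begin{corollary}[hidden states and real parameters]\label{cor:posg}
In every finite partially observable stochastic game, almost surely, the number of $\eps$-bad steps up to $T$ is $O(\omega(T)\log T)$ for every $\eps>0$.
\end{corollary}
\begin{proof}
The game is specified by finitely many distributions, each with at most $d$ outcomes for some $d$. Round every probability up to a multiple of $1/(dT)$ and renormalize. The resulting game $\tau$ has a program of length $O(\log T)$, and each original probability is at most $1+1/T$ times the new one. Summing over state sequences gives $\sigma(h)\le(1+1/T)^{T+1}\tau(h)\le4\tau(h)$ for $|h|\le T$. Thus $K_\sigma(T)=O(\log T)$.
\end{proof}

\section{Impossibility Results}\label{sec:impossible}

Foster and Young \cite{FY01} show that real perturbations of payoffs can prevent exactly rational players from reaching equilibrium. This does not conflict with Theorem~\ref{thm:main}, since $\pi$ does not optimize exactly against a belief. The three results below apply to all strategies, computable or not. The discount is geometric and $\cA=\{0,1\}$.

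The first shows that $\omega$ cannot be removed from part (iii) at any unbounded sublinear growth rate of the description length.

\begin{theorem}[the factor $\omega$ is needed]
Let $f:\N\to\N$ be nondecreasing, unbounded and $o(T)$. For every strategy there are an environment $\sigma$ with $K_\sigma=O(f)$ and an $\eps>0$ such that, with positive probability, the number of $\eps$-bad steps up to $T$ is not $O(f(T))$.
\end{theorem}
\begin{proof}
Suppose a strategy $\pi'$ violates the claim. Percepts are rewards in $\{0,1\}$. In $\mu$, action $0$ pays with probability $\frac23$ and action $1$ pays with probability $\frac12$. There $\gap\ge(1-\gamma)\pi'(1\mid h)/6$. As $\mu$ is computable and $f=o(T)$, the expected number of uses of action $1$ up to $T$ is $o(T)$.

Call an interval of steps \emph{quiet} if, in $\mu$, action $1$ is used in it with probability at most $\frac14$. Since $f=o(T)$, there are arbitrarily large $T$ with $f(2T)\le2f(T)$. Choose such times $T_j$ with $T_j>2T_{j-1}$ and $f(T_j)\ge2f(T_{j-1})$, so large that $(T_j,2T_j]$ contains $f(T_j)$ disjoint quiet intervals of length $j$. Call these the blocks of stage $j$.

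Given a bit $x_I$ for each block $I$, let $\sigma_x$ agree with $\mu$, except that the first use of action $1$ in $I$ pays $x_I$. At most $2f(T)$ blocks begin by step $T$. So $\sigma_x(h)\le2^{2f(T)}\mu(h)$ for $|h|\le T$, and $K_{\sigma_x}=O(f)$.

Draw the bits by fair coins. The history then has the same law as in $\mu$. Consider the conditional probability in $\mu$, given $h_{<t}$, that action $1$ is used in $I$. By Doob's inequality, with probability at least $\frac12$ it is at most $\frac12$ for all $t\in I$. This event is determined by histories in which $x_I$ has not been consulted, so it is independent of $x_I$. Call $I$ \emph{wasted} if the event occurs and $x_I=1$. This has probability at least $\frac14$.

Measure rewards relative to $\frac23$ per step. In $\sigma_x$ the only expected gains come from the first use of action $1$ in a block with bit $1$, and an optimal strategy takes each of them as early as possible. At any step of a wasted block it gains $(1-\gamma)/3$ from that block, while $\pi'$ gains at most half as much. So every step of a wasted block is $\eps$-bad for $\eps=(1-\gamma)/6$.

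With probability at least $\frac18$, at least an eighth of the blocks of stage $j$ are wasted. Hence with probability at least $\frac18$ this holds for infinitely many $j$, and by Fubini's theorem the same is true for some fixed $x$. For these $j$ there are at least $jf(T_j)/8\ge jf(2T_j)/16$ bad steps up to $2T_j$, a contradiction.
\end{proof}

\begin{theorem}[public monitoring is needed]\label{thm:private}
For every pair of strategies there is a two-player game at distance zero from a computable game in which $\gap_1(h^1_{<t})$ does not tend to zero in probability.
\end{theorem}
\begin{proof}
Let $x\in\{0,1\}^\N$. In stage $k$, player 2 alone is shown $2k^3+1$ independent bits, one per step, each equal to $x_k$ with probability $\frac12+\frac1{2k}$. In the next step player 1 is paid $1$ if her action equals their majority. All other rewards are $0$. This game is at distance zero from the version with fair bits.

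Actions do not affect later rewards, and by Hoeffding's inequality the guess $x_k$ wins with probability at least $1-\exp(-k)$. If $x$ is drawn by fair coins, player 1 wins with probability $\frac12$. So her expected gap at the $k$-th guess, averaged over $x$, is at least $(1-\gamma)(\frac12-\exp(-k))$. By the reverse Fatou lemma, for some $x$ its upper limit is at least $(1-\gamma)/2$.
\end{proof}

\begin{theorem}[the depth cannot grow at a fixed rate]
Let $m:\N\to\N$ be computable, nondecreasing and unbounded. No strategy satisfies $\max_{d\le m(t)}D_d(h_{<t})\to0$ almost surely in every computable environment.
\end{theorem}
\begin{proof}
Suppose $\pi'$ does. Choose computable times $s_k$ with $m(s_k)\ge k$ and $s_{k+1}>s_k+k$. \emph{Run} $k$ consists of playing $1$ at steps $s_k,\dots,s_k+k-1$. In $\mu$, action $0$ pays $1$ and action $1$ pays $0$. The environment $\mu_l$ is the same, except that the payoffs are swapped at step $s_k+k$ whenever $k\ge l$ and run $k$ has been completed.

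In $\mu$ we have $\gap\ge(1-\gamma)\pi'(1\mid h)$. So a.s., for all large $k$, $\pi'$ gives action $1$ probability at most $\frac12$ at each of the $k+1$ histories reached from $h_{<s_k}$ along run $k$. The conditional probability of completing the run is then at most $2^{-k}$. By L\'evy's conditional Borel--Cantelli lemma, a.s.\ only finitely many runs are completed.

Choose $l$ such that with positive probability no run $k\ge l$ is completed. On this event the laws of play in $\mu$ and $\mu_l$ agree. But in $\mu_l$, for large $k$, $\pi'$ would choose the wrong action after run $k$ with probability at least $\frac12$. So $D_k(h_{<s_k})\ge(1-\gamma)/2$, a contradiction.
\end{proof}

\section{Conclusion}

A reflective oracle supports equilibrium learning even when the true game lies outside the class it can compute. It is enough that the oracle lists the deviations recommended by approximate models of the game, including their predictions about the learners themselves. The resulting strategy retains the convergence guarantee of \cite[Thm.~5]{WHLT25} and extends it to nearly computable games. Under geometric discounting it also converges off the path of play, and it degrades at an essentially optimal rate as the game becomes harder to describe.

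\paragraph{Future work.}
We do not know whether some strategy makes the number of bad steps in Corollary~\ref{cor:posg} finite. Theorem~\ref{thm:private} does not decide this, since its games have unboundedly many states. We have not extended parts (ii) and (iii) to discounts with unbounded effective horizon, nor optimized the dependence of part (iii) on $\eps$.

\appendix
\section{List of Notation}
\begin{tabbing}
\hspace{0.2\textwidth}\=\kill
$\sigma,\tau,\xi$ \> games; $\sigma_i$ is player $i$'s subjective environment\\
$t_k,\ \lambda$ \> first step of round $k$; bound on the discount per round\\
$H_k,\ y_k,\ \cB_k$ \> history before, record of, and plans for round $k$\\
$\gap,\ D_m$ \> loss against a best response; defect after $m$ dictated steps\\
$K_\sigma(T),\ \dist$ \> description length of a game; distance between games\\
$z^*,\ \rho$ \> the reflective table; a row\\
$c_{\rho k},\ N_{\rho k}$ \> proposal and cumulative activity of row $\rho$\\
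$q_k,\ x_k,\ p_k$ \> regret-matching distribution, exploration, distribution played\\
$G_k,\ L_{\rho k}$ \> return from round $k$; importance weight of row $\rho$\\
$A,\ \adv$ \> gain from a one-round deviation; its maximum over plans\\
$\sP,\ \sT$ \> expectation after one round under a plan; its maximum over plans\\
$\phi_\delta$ \> ramp from $0$ at $3\delta$ to $1$ at $4\delta$
\end{tabbing}

\end{document}
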